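# On Coresets for Support Vector Machines under Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to summarize the Support Vector Machine (SVM) objective, to relative error $\varepsilon$, when training points are both inserted and deleted in a stream. The answer depends on $L=\lambda n/\sqrt{opt}$, the quantity that governs the coresets of Tukan, Baykal, Feldman and Rus. For every fixed dimension $d\ge2$ and $L\ge\varepsilon^{-8/(d-1)}$, the optimal memory is, up to logarithmic factors,
$$L^{\frac{d+1}{d+3}}\,\varepsilon^{-\beta_d},\qquad \beta_d=\begin{cases}2(d+1)/(d+3),& d\le5,\\ 2(d-2)/(d-1),& d\ge5.\end{cases}$$
For $d\ge5$ we also determine it for small $L$. The algorithm keeps histograms along random paraboloids and corrects them with an importance sample. The lower bound holds for all streaming algorithms and shows that deletions have a polynomial cost.

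## 1 Introduction

A coreset replaces a training set by a small weighted subset on which every classifier has nearly the same cost. Tukan et al. [14] construct SVM coresets of size $\widetilde O(td/\varepsilon^2)$, where
$$t=O\big(k+\lambda\,\mathrm{cost}_k/\sqrt{opt}\big).$$
Here $\mathrm{cost}_k$ is the sum of distances to $k$ cluster centers per label, $\lambda$ is the regularization parameter, and $opt$ is the optimal SVM cost. For $n$ points in the unit cube, $\mathrm{cost}_k$ has worst-case order $nk^{-1/d}$. The best $k$ then gives $t$ of order $L^{d/(d+1)}$, where $L=\lambda n/\sqrt{opt}$.

A main motivation of [14] is data that is too large to store and that changes by insertions and deletions. Its merge-and-reduce tree meets these two demands separately. With insertions alone, the tree can discard its leaves. To process a deletion it must recompute a leaf, so it must keep the data. We ask what it costs to meet both demands at once.

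### 1.1 Our Contributions

1. A one-pass algorithm that supports deletions and approximates the cost of every classifier in $\widetilde O(L^{(d+1)/(d+3)}\varepsilon^{-\beta_d})$ bits. Both exponents are smaller than those in the offline worst-case bound of [14].
2. A matching lower bound when $L\ge\varepsilon^{-8/(d-1)}$, and matching bounds for all $L\ge3$ when $d\ge5$. Since $opt\le\lambda n$, we have $L\ge\sqrt{\lambda n}$. For fixed $\lambda$ and $\varepsilon$, the condition therefore covers all sufficiently large data sets.
3. A variant that outputs a weighted subset of the surviving points in $\widetilde O(L^{(d+1)/(d+3)}\varepsilon^{-2})$ bits. This is optimal for small constant $\varepsilon$.

## 2 Related Work

Uniform sampling gives coresets for regularized losses [5] and can be carried out under deletions [7, 10]. In our setting it uses $\widetilde O(L/\varepsilon^2)$ points. Alishahi et al. [1] prove optimal dimension-free sampling bounds, all proportional to $\varepsilon^{-2}$. Munteanu and Omlor [13] build coresets under deletions for unregularized losses, with size depending on a measure of how separable the data are.

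The closest results concern additive error $\varepsilon$ for the average hinge loss, without deletions. Andoni et al. [2] gave algorithms for $d\le2$ and an $\Omega(\varepsilon^{-(d+1)/(d+3)})$ lower bound by indexing. Our exponent of $L$ thus already occurs in their work, in a different role. Li, Lin and Woodruff [11] proved the tight bound $\widetilde\Theta(\varepsilon^{-2d/(d+3)})$ for that problem. Both papers combine exact moments with samples, as we do. We know of no earlier tight bound for SVM summaries under deletions.

Several of our tools are classical. Replacing halfspaces by curved ranges goes back to Dudley [6] and underlies constructions of $\varepsilon$-kernels; see [4] for kernels under deletions. The algorithm uses Abel inversion and control variates. The lower bound uses the entropy chain rule, as in the standard analysis of augmented indexing [12], and a Plancherel inequality for ridge functions familiar from ridgelets [3].

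## 3 Problem Definition

Fix $d\ge2$. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$. Let $P$ be a multiset of labeled points $(x,y)$, where $y=\pm1$ and $x\in[0,1]^d$ has coordinates in $\frac1U\mathbb Z$. For $\lambda\in(0,1]$, let
$$F(w,b)=\tfrac12\|w\|_2^2+\lambda\sum_{(x,y)\in P}\big[1-y(\langle w,x\rangle+b)\big]_+,\qquad opt=\min F .$$
We call $P$ *$L$-bounded* if $\lambda|P|\le L\sqrt{opt}$.

**Definition 1.** An *$\varepsilon$-sketch* is a data structure that returns a value in $(1\pm\varepsilon)F(w,b)$ for every $(w,b)$. An *$\varepsilon$-coreset* is a weighted subset of $P$ whose SVM objective has this property.

Minimizing either summary gives a classifier of cost $(1+O(\varepsilon))\,opt$.

**Dynamic streams.** Following [9], the input is a sequence of $\mathrm{poly}(U)$ insertions and deletions, and only points that are present may be deleted. The algorithm knows $\lambda,L,\varepsilon$ and makes one pass. If the final multiset is $L$-bounded, it must succeed with probability at least $2/3$. Let $M_d(L,\varepsilon)$ be the least number of bits of memory with which it can output an $\varepsilon$-sketch. The notation $\widetilde O$ hides powers of $\log(UL/\varepsilon)$.

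Throughout, $L\ge3$ and
$$\delta=L^{-2/(d+3)},\qquad T=\delta L=\delta^{-(d+1)/2}=L^{(d+1)/(d+3)}.$$

## 4 Method

We treat the two labels separately. Let $Q$ be the points of one label, and from now on let $n=|Q|$. Write $x=(x',x_d)$. Call an affine function *standard* if
$$\ell(x)=x_d-\langle\sigma,x'\rangle-a,\qquad \sigma\in[-1,1]^{d-1},\quad |a|\le d .$$
There are $2d$ *orientations*, according to which signed coordinate plays the role of $x_d$. In each, we estimate
$$G(\ell)=\sum_{x\in Q}f(x),\quad f=[\ell]_+,\qquad\text{to within }O(\varepsilon)\Phi(\ell),\quad \Phi(\ell)=G(\ell)+n/L .$$

**Paraboloids.** For $o\in D=[-2d-2,2d+2]^{d-1}$, put
$$\pi_o(x)=x_d-\tfrac12\|x'-o\|^2,\qquad \tau_\ell(o)=a+\langle o,\sigma\rangle+\tfrac12\|\sigma\|^2 .$$
Expanding the square gives
$$\pi_o(x)-\tau_\ell(o)=\ell(x)-\tfrac12\|x'-o-\sigma\|^2. \tag{1}$$
So each $\pi_o$ has a level set tangent to any given standard hyperplane, lying on its positive side.

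A *cup of scale* $s\in(0,1]$ is a set $\{x\in[0,1]^d:\pi_o(x)\ge\tau\}$, in any orientation, with $o\in D\cap\sqrt{s/d}\,\mathbb Z^{d-1}$ and $\tau\in\frac s2\mathbb Z$. There are $O(s^{-(d+1)/2})$ such cups.

**A reconstruction kernel.** Fix a smooth probability density $\varphi$ supported in $[0,1]$. Let $\alpha=(d-1)/2$, and let $\kappa_\gamma(u)=u^{\gamma-1}\mathbf 1_{u>0}/\Gamma(\gamma)$. For a resolution $r\in(0,1]$, define
$$\eta_1=(2\pi)^{-\alpha}\,\varphi^{(d)}*\kappa_{d+2-\alpha},\qquad \eta(u)=r^{1-\alpha}\eta_1(u/r).$$
With this choice, $\int_D\eta(\pi_o(x)-\tau_\ell(o))\,do$ is the function $f$ smoothed at scale $r$.

**Samplers.** By [10], for any $\gamma>0$ there is a dynamic streaming algorithm with $\mathrm{polylog}(U/\gamma)$ bits whose output is within total variation distance $\gamma$ of a uniform element of the final multiset. We take $\gamma$ inverse polynomial in $L/\varepsilon$ and treat these *samplers* as exact. All samplers are independent.

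> **Algorithm 1: Dynamic-Sketch$(m,r)$**, for $m\ge T$ and $mr\ge1$.
>
> *During the stream:*
>
> 1. Maintain $n$ and $\lceil m\rceil$ samplers on $Q$.
> 2. For each $s\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$ and each cup $K$ of scale $s$, maintain $|Q\cap K|$ and $m_s=\lceil ms^{(d+1)/2}\rceil$ samplers on $Q\cap K$.
> 3. Let $J$ be the least $(d-1)$th power of an integer with $J\ge mr$. Split $D$ into $J$ equal cubes. Independently pick a uniform $o_i$ in the $i$th cube and a uniform $\zeta_i\in[0,1)$. Let $\tilde\pi_i(x)$ be $\pi_{o_i}(x)$ rounded down to $r(\mathbb Z+\zeta_i)$. Maintain the histogram of each $\tilde\pi_i$ over $Q$.
>
> *Given a standard $\ell$:*
>
> 4. Define $\displaystyle \nu(x)=\frac{\lceil m\rceil}{n}+\sum_s\ \sum_{K\ni x\text{ of scale }s}\frac{m_s}{|Q\cap K|}$.
> 5. Define $\displaystyle \tilde f(x)=\frac{\mathrm{vol}(D)}J\sum_{i=1}^J\eta\big(\tilde\pi_i(x)-\tau_\ell(o_i)\big)$.
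> 6. Return $\displaystyle \widehat G=\sum_{x\in Q}\tilde f(x)+\sum_{\text{samples }X}\frac{f(X)-\tilde f(X)}{\nu(X)}$.

The histograms determine the first sum in Line 6 exactly. The samples only have to estimate the residual $f-\tilde f$, which vanishes wherever the hinge loss does.

### 4.1 Space Complexity

Each of the $O(\log L)$ scales uses $O(m)$ samplers and counters. The histograms have $O(J/r)=O(m)$ bins in total. It suffices to store $o_i$ and $\zeta_i$ to $O(\log(UL/\varepsilon))$ bits: with high probability no grid point changes its bin, and smoothness of $\eta$ keeps the change in $\widehat G$ below $\varepsilon n/L$. The total is $\widetilde O(m)$ bits.

## 5 Analysis

We first reduce to standard functions, then state the lower bound, and finally bound the error of Algorithm 1. All proofs are in Appendix A.

### 5.1 Preliminaries

**Lemma 1.** There is a set $\mathcal N$ of $O((L/\varepsilon)^d)$ standard functions with the following property. Let $P$ be $L$-bounded. Suppose that, for both labels and all orientations, we know $n$ and know each $G(\ell)$, $\ell\in\mathcal N$, to within $O(\varepsilon)\Phi(\ell)$. Then we have an $O(\varepsilon)$-sketch. If the estimates for each label come from one weighted subset of total weight $(1\pm\varepsilon)n$, the union of the two subsets is an $O(\varepsilon)$-coreset.

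### 5.2 Lower Bound for Memory

In the hard stream, a random half of the grid is inserted and most of it is then deleted. About $k$ survivors lie in a slab of width $\omega$ and thickness $r$, whose slope is perturbed by about $\theta$. The other survivors lie mostly below the slab. They add little to the loss, but they hide the individual points of the slab. The perturbation prevents the algorithm from having stored a useful total for the slab in advance.

**Lemma 2.** There are constants $c\in(0,1]$ and $C$ such that the following holds. Let $q\ge1$ and $0<\theta\le\omega\le\min\{1,q\theta\}$ satisfy $\omega^{d-1}\theta^4=1/L$. Put $r=\omega\theta/q$ and $k=q^{d-1}$. If $U\ge(Lq)^C$ and
$$\varepsilon\le c\,\min\{1,rL\}/\sqrt k,$$
then $M_d(L,\varepsilon)=\Omega(k\max\{1,rL\})$.

### 5.3 Memory Upper Bound

In the next two lemmas, $\ell$ is standard, $x\in Q$ and $h=\ell(x)$.

**Lemma 3.** For each $s\in(0,1]$, some cup of scale $s$ contains $x$ and has $\ell\ge h-s$ throughout. Consequently, if $h>0$,
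$$\nu(x)\gtrsim\frac{m}{L\,\Phi(\ell)}\Big(1+\frac h\delta\Big)^{(d+3)/2}.$$

**Lemma 4.** If $h\le0$, then $\tilde f(x)=0$. If $h>0$, then
$$\mathbb E\big(f(x)-\tilde f(x)\big)^2\lesssim\begin{cases}rh,& d\le5\text{ and }J\ge r^{-(d-1)/2},\\[2pt] \min\{h,r\}^2+r^{4-d}h^{(d-3)/2}/J,& d\ge5.\end{cases}$$

This explains the role of dimension five. Beyond it, the reconstruction variance $h^{(d-3)/2}$ grows faster than the loss $h$.

**Theorem 1.** There are constants $\varepsilon_0>0$ and $C$ such that, for $\varepsilon\le\varepsilon_0$, $L\ge3$ and $U\ge(L/\varepsilon)^C$:

(a) If $L\ge\varepsilon^{-8/(d-1)}$, then $M_d(L,\varepsilon)=\widetilde\Theta(T\varepsilon^{-\beta_d})$.

(b) If $d\ge5$, then $M_d(L,\varepsilon)=\widetilde\Theta\big(\min\{T\varepsilon^{-\beta_d},\,(T/\varepsilon)^{2(d-1)/(d+1)}\}\big)$.

The lower bounds lose no logarithmic factors, and the upper bounds hold for all $L\ge 3$ and all $U$.

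**Theorem 2.** Lines 1, 2 and 4 of Algorithm 1, with a suitable $m=O(T\varepsilon^{-2}\log(L/\varepsilon))$ and weight $1/\nu(X)$ on each sample $X$, give an $\varepsilon$-coreset with probability at least $2/3$. For $\varepsilon,U$ as in Theorem 1, every dynamic streaming algorithm that outputs an $\varepsilon$-coreset uses $\Omega(T)$ bits.

## 6 Results

We report no experiments. The table compares the proved worst-case bounds for large $L$, without logarithmic factors.

| $d$ | Clustering bound of [14] | With deletions, tight (Theorem 1) | Insertions only, upper bound (Appendix B) |
|---|---|---|---|
| 2 | $L^{2/3}\varepsilon^{-2}$ | $L^{3/5}\varepsilon^{-6/5}$ | $L^{1/3}\varepsilon^{-2}$ |
| 3 | $L^{3/4}\varepsilon^{-2}$ | $L^{2/3}\varepsilon^{-4/3}$ | $L^{1/2}\varepsilon^{-2}$ |
| 4 | $L^{4/5}\varepsilon^{-2}$ | $L^{5/7}\varepsilon^{-10/7}$ | $L^{3/5}\varepsilon^{-2}$ |
| 5 | $L^{5/6}\varepsilon^{-2}$ | $L^{3/4}\varepsilon^{-3/2}$ | $L^{2/3}\varepsilon^{-2}$ |
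| 6 | $L^{6/7}\varepsilon^{-2}$ | $L^{7/9}\varepsilon^{-8/5}$ | $L^{5/7}\varepsilon^{-2}$ |

For small constant $\varepsilon$, the last two columns show that deletions cost a power of $L$. For constant $L$ and $d\ge5$, they cost a power of $1/\varepsilon$. Indeed, Theorem 1(b) gives exponent $2(d-1)/(d+1)$, whereas [11] and Lemma 1 give the smaller exponent $2d/(d+3)$ without deletions.

## 7 Conclusion

Up to logarithmic factors, we have determined the memory needed to sketch the SVM objective under deletions, for large $L$ in every fixed dimension $d\ge2$ and for all $L\ge3$ when $d\ge5$. Three questions remain open. We have no matching bounds for $d\le4$ and $L<\varepsilon^{-8/(d-1)}$. We attain the optimal dependence on $\varepsilon$ with a data structure, and have not shown that a weighted subset can be output in the same memory. Finally, our hard streams delete most of what they insert, so streams with few deletions may be easier.

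## References

1. M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
2. A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. P. Woodruff. Streaming complexity of SVMs. APPROX/RANDOM 2020.
3. E. J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.
4. T. M. Chan. Dynamic streaming algorithms for ε-kernels. SoCG 2016.
5. R. R. Curtin, S. Im, B. Moseley, K. Pruhs, A. Samadian. On coresets for regularized loss minimization. arXiv:1905.10845, 2019.
6. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
7. G. Frahling, P. Indyk, C. Sohler. Sampling in dynamic data streams and applications. SoCG 2005.
8. S. Har-Peled, S. Mazumdar. On coresets for k-means and k-median clustering. STOC 2004.
9. P. Indyk. Algorithms for dynamic geometric problems over data streams. STOC 2004.
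10. R. Jayaram, D. P. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.
11. Y. Li, H. Lin, D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA 2023.
12. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1998.
13. A. Munteanu, S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. ICML 2024.
14. M. Tukan, C. Baykal, D. Feldman, D. Rus. On coresets for support vector machines. arXiv:2002.06469, 2020.
15. K. Varadarajan, X. Xiao. A near-linear algorithm for projective clustering integer points. SODA 2012.

## A Proofs for Section 5

### A.1 Proof of Lemma 1

We have $F\ge\max\{opt,\|w\|_2^2/2\}\ge\|w\|_2\sqrt{opt/2}$, so $\lambda\|w\|_\infty|P|/L\le\sqrt2F$. The loss on each label is $[\ell]_+$ for an affine $\ell$ with gradient $\pm w$. It therefore suffices to estimate each $G(\ell)$ to within $O(\varepsilon)(G(\ell)+\|\nabla\ell\|_\infty n/L)$.

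For constant $\ell$ this needs only $n$. Otherwise, scale and reorient so that $\ell=x_d-\langle\sigma,x'\rangle-a$ with $\|\sigma\|_\infty\le1$. If $a>d$, then $G=0$. If $a<-d$, then $G$ equals its value at $a=-d$ plus $(-d-a)n$. So we may assume that $\ell$ is standard.

Let $\mathcal N$ consist of the standard functions whose parameters are multiples of $\varepsilon/(dL)$. Rounding to $\mathcal N$ changes $\ell$ by at most $\varepsilon/L$ on the cube, and $G$ by at most $\varepsilon n/L$. The same steps apply to a weighted set of total weight $(1\pm\varepsilon)n$. ∎

### A.2 Proof of Lemma 2

Put $n_0=k\max\{1,rL\}$, and note that $r\le\theta^2\le 1$. Let $V=(\frac1U\mathbb Z\cap[0,1))^d$. The numbers $1/r$, $1/\omega$ and $n_0$ are polynomially bounded in $Lq$. We write $o(1)$ for discretization errors, which are smaller than any given constant once $C$ is large.

**Step 1: a test function.** Let
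$$\psi(u)=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}\Big[u-\frac{i}{4(d+1)}\Big]_+ .$$
This function is nonzero, Lipschitz and supported in $[0,1/4]$. Its Fourier transform has modulus $|2\sin\frac{u}{8(d+1)}|^{d+1}/u^2$, so $|\hat\psi(u)|^2\lesssim|u|^{d-1}$.

For $\ell=x_d-\langle\sigma,x'\rangle-a$, put $\chi(x)=\psi(\ell(x)/r)$. Every bounded, compactly supported real function $g$ satisfies
$$\int_{\mathbb R^{d-1}}\int_{\mathbb R}\Big(\int\chi g\,dx\Big)^2da\,d\sigma\lesssim r^{d+1}\int g^2 . \tag{2}$$
Indeed, the Fourier transform of $a\mapsto\int\chi g$ has modulus $r|\hat\psi(ru)|\,|\hat g(-u\sigma,u)|$. By Plancherel, the left side is $\lesssim r^{d+1}\iint|u|^{d-1}|\hat g(-u\sigma,u)|^2d\sigma\,du$. Changing variables from $\sigma$ to $-u\sigma$ and applying Plancherel again proves (2).

**Step 2: the instance.** Let $c_1\in(0,1)$ be a small constant. Choose the following independently and uniformly:

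- signs $\xi\in\{\pm1\}^V$;
- $N=\lfloor c_1n_0\rfloor$ points of $V$, with replacement, forming a set $B$;
- $\sigma_0\in[0,\frac1{8d}]^{d-1}$, $\sigma_1\in[0,\frac\theta{8d}]^{d-1}$ and $a\in[0,\frac14]$;
- one cube $A$ from the partition of $[0,1)^{d-1}$ into $\lceil1/\omega\rceil^{d-1}$ equal cubes.

Define $\ell$ and $\chi$ using $\sigma=\sigma_0+\sigma_1$. The slab is
$$R=\{j\in V: j'\in A,\ 0\le\ell(j)\le r/4\}.$$
Over $A$, the condition $0\le \ell\le r/4$ forces $0\le x_d\le3/4$, so the cube does not truncate the slab. Form $S$ by including each point of $R\setminus B$ independently with probability $p=k/(|V|r\omega^{d-1})$. Since $pN=o(1)$,
$$\mathbb E|S|\lesssim k,\qquad p\sum_{j\in R\setminus B}\chi(j)^2\asymp k. \tag{3}$$

For $j\in V$, let
$$\Lambda(j)=\{x\in V:\ x_d<j_d+\langle\sigma_0,x'-j'\rangle-\tfrac12\|x'-j'\|^2\}.$$
Put $B'=B\cap\bigcup_{j\in R}\Lambda(j)$ and $W=S\cup B'$. If $j\in R$ and $x\in\Lambda(j)$, then
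$$\ell(x)\le\ell(j)+\theta\|x'-j'\|-\tfrac12\|x'-j'\|^2\le2\theta^2-\tfrac14\|x'-j'\|^2 .$$
So every $x\in B'$ with $\ell(x)>0$ has $\ell(x)\le2\theta^2$, and $x'$ is within $3\theta\le3\omega$ of $A$. Comparing volumes gives
$$\mathbb E\sum_{x\in W}[\ell(x)]_+\lesssim kr+N\omega^{d-1}\theta^4\lesssim n_0/L, \tag{4}$$
$$\mathbb E\,|\{x\in B':\chi(x)\ne0\}|\lesssim N\omega^{d-1}r\le c_1k. \tag{5}$$
The last inequality uses $\omega^{d-1}r\le1$ and $\omega^{d-1}r^2L=r^2/\theta^4\le1$.

Let $Z=\sum_{j\in S}\chi(j)\xi_j$ and $Z'=\sum_{j\in B'}\chi(j)\xi_j$. Given $B,A,\ell$, the variable $Z$ is a sum of independent, bounded, symmetric terms. By (3), $\mathbb EZ^2\asymp k$ and $\mathbb EZ^4\lesssim k^2$. Hölder's inequality gives $\mathbb E|Z|\ge c_0\sqrt k$, with $c_0>0$ depending only on $d$. By (5), $\mathbb E|Z'|\lesssim\sqrt{c_1k}$.

**Step 3: a sketch correlates with $Z$.** Let $\rho$ be a small constant. Taking medians of $O(\log(1/\rho))$ copies, we obtain an algorithm with failure probability $\rho$ and memory $M=O(M_d(L,\varepsilon))$. By (3), (4) and Markov's inequality, there is an integer $n_1=O(n_0/\rho)$ such that, with probability at least $1-\rho$,
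$$|W|\le n_1\qquad\text{and}\qquad\sum_{x\in W}[\ell(x)]_+\le n_1/L. \tag{6}$$

Set $\lambda=1/n_1$. Alice knows only $\xi$. She inserts $n_1$ copies of the origin with each label, and $\lfloor L/2\rfloor$ copies of $(j,-1)$ for each $j$ with $\xi_j=1$. She sends the memory state $\Pi$ to Bob. Bob is given all the other random choices and the signs $\xi_{V\setminus W}$. He deletes the copies that Alice inserted for every $j\notin W$.

The $2n_1$ points at the origin contribute $[1+b]_++[1-b]_+\ge2$ to $F$, so $opt\ge2$. Under (6), $\lambda|P|\le L/2+2\le\sqrt2L$. Hence $P$ is $L$-bounded.

For $0\le i\le d+1$, let $\ell_i=\ell-\frac{ir}{4(d+1)}$. Bob queries the pair $(w,b)$ with $1+\langle w,x\rangle+b=\ell_i(x)$, whose cost is
$$F(w,b)=\tfrac12\|w\|_2^2+[1+b]_++[1-b]_++\frac{\lfloor L/2\rfloor}{n_1}\sum_{j\in W,\ \xi_j=1}[\ell_i(j)]_+ .$$
Under (6) this is $O(1)$, so he learns the last sum to within $O(\varepsilon n_1/L)$. Now $r\chi$ is a fixed linear combination of the $[\ell_i]_+$, and
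$$Z+Z'=2\sum_{j\in W,\ \xi_j=1}\chi(j)-\sum_{j\in W}\chi(j).$$
Thus, with probability at least $1-2\rho$, he obtains $\widehat Z$ with
$$|\widehat Z-Z-Z'|\lesssim\frac{\varepsilon n_1}{rL}\lesssim\frac{\varepsilon k}{\rho\min\{1,rL\}}\le\frac c\rho\sqrt k .$$

Let $Y\in\{\pm1\}$ be the sign of $\widehat Z$. We always have $YZ\ge|Z|-2\min\{|Z|,|\widehat Z-Z|\}$. Using Cauchy–Schwarz on the failure event,
$$\mathbb E[YZ]\ge\Big(c_0-O\big(\sqrt{c_1}+\sqrt\rho+c/\rho\big)\Big)\sqrt k\ge\frac{c_0}2\sqrt k, \tag{7}$$
where we choose $c_1$ and $\rho$ first, and then $c$.

**Step 4: the memory reveals little about single points.** In this step we condition on the algorithm's coins. For fixed $B$ and $\sigma_0$, set $\phi(j)=0$ if $j\in B$. Otherwise set
$$\phi(j)=\mathbb E\big[\xi_j\ \big|\ \Pi,\ \xi_x\text{ for all }x\notin(B\cap\Lambda(j))\cup\{j\}\big].$$
Write $\|\phi\|^2=|V|^{-1}\sum_j\phi(j)^2$. We claim that
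$$\mathbb E\|\phi\|^2\lesssim M/(N+1). \tag{8}$$

For $E\subseteq V$, let $\mathcal H(E)=H(\Pi\mid\xi_{V\setminus E})\in[0,M]$. For $j\notin E$, the increment $\mathcal H(E\cup\{j\})-\mathcal H(E)$ is the mutual information of $\Pi$ and $\xi_j$ given the signs outside $E\cup\{j\}$. Pinsker's inequality gives
$$\mathbb E\Big(\mathbb E\big[\xi_j\mid\Pi,\xi_{V\setminus(E\cup\{j\})}\big]^2\Big)\le2\big(\mathcal H(E\cup\{j\})-\mathcal H(E)\big).$$

Put $o=j'+\sigma_0$. Then $\Lambda(j)$ is the set of points that precede $j$ when $V$ is sorted by $x_d+\frac12\|x'-o\|^2$. For almost every $o$ this order has no ties. Fix such an $o$ and draw $N+1$ independent uniform points. Add the distinct ones to $E$ in this order. The increments of $\mathcal H$ are nonnegative and sum to at most $M$.

Regard one draw as $j$ and the rest as $B$. Repeated points have $\phi=0$, so exchangeability gives $\mathbb E\phi(j)^2\le2M/(N+1)$ for this order. Finally, for uniform $j$, the pair $(j,\,j'+\sigma_0)$ has bounded density with respect to the uniform distribution on $V\times[0,2]^{d-1}$. This proves (8).

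**Step 5: the small biases cancel.** Fix the coins and all choices other than $\xi$. For $j\in S$ we have $(B\cap\Lambda(j))\cup\{j\}\subseteq W$. So $Y$ is a function of the variables conditioned on in $\phi(j)$, and $\mathbb E[Y\xi_j]=\mathbb E[Y\phi(j)]$. Summing over $S$, applying Cauchy–Schwarz and averaging over $S$, we get
$$(\mathbb E[YZ])^2\le\mathbb E\Big(\sum_{j\in S}\chi(j)\phi(j)\Big)^2\le\mathbb E\Big[p\sum_{R}\chi^2\phi^2\Big]+\mathbb E\Big(p\sum_{R}\chi\phi\Big)^2 .$$

The function $\phi$ does not depend on $A$, $\sigma_1$ or $a$, and we now average over these. Each $j$ lies in $R$ with probability $O(r\omega^{d-1})$, so the first term is $O(k\,\mathbb E\|\phi\|^2)$.

For the second term, extend $\phi(j)\mathbf 1_{j'\in A}$ to a function $\phi_A$ that is constant on grid cells. Since $\chi$ is $O(1/r)$-Lipschitz and $|\phi|\le1$,
$$p\sum_R\chi\phi=\frac{k}{r\omega^{d-1}}\int\chi\phi_A+o(1).$$
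The pair $(\sigma,a)$ has density $O(\theta^{1-d})$ given $\sigma_0$, and $\mathbb E_A\int\phi_A^2\le\omega^{d-1}\|\phi\|^2$. By (2), the second term is at most a constant times
$$\frac{k^2}{r^2\omega^{2(d-1)}}\cdot\frac{r^{d+1}\omega^{d-1}}{\theta^{d-1}}\,\mathbb E\|\phi\|^2+o(1)=k\,\mathbb E\|\phi\|^2+o(1),$$
because $(\omega\theta/r)^{d-1}=k$.

With (7) and (8), this gives $k\lesssim kM/(N+1)+o(1)$. Hence $M\gtrsim N+1\ge c_1n_0$. ∎

### A.3 Proof of Lemma 3

Choose the lattice point $o$ nearest to $x'-\sigma$, so that $\|x'-o-\sigma\|^2\le s$. Round $\pi_o(x)$ down to $\tau\in\frac s2\mathbb Z$. The resulting cup $K$ contains $x$. By (1), every $z\in K$ satisfies
$$\ell(z)\ge\pi_o(z)-\tau_\ell(o)\ge\pi_o(x)-\tau_\ell(o)-s/2\ge h-s .$$

If $0<h\le2\delta$, the bound on $\nu$ follows from $\nu(x)\ge m/n\ge m/(L\Phi)$. Otherwise, take the largest scale $s\le h/2$ in Line 2. Since $h\le2d$, we have $s\gtrsim h$. On the cup above, $\ell\ge h/2$, so $|Q\cap K|\le2\Phi/h$. Therefore
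$$\nu(x)\gtrsim\frac{mh^{(d+3)/2}}{\Phi}=\frac{m}{L\Phi}\Big(\frac h\delta\Big)^{(d+3)/2}.\qquad∎$$

### A.4 Proof of Lemma 4

The function $\eta_1$ is smooth and vanishes on $(-\infty,0]$. For $u\ge2$, moving the $d$ derivatives onto $\kappa_{d+2-\alpha}$ gives $|\eta_1(u)|\lesssim u^{1-\alpha}$. Hence
$$|\eta(u)|\lesssim(u+r)^{(3-d)/2}\qquad(u\ge0). \tag{9}$$
By polar coordinates and the identity $\kappa_\gamma*\kappa_{\gamma'}=\kappa_{\gamma+\gamma'}$,
$$\int_{\mathbb R^{d-1}}\eta_1\big(u-\tfrac12\|z\|^2\big)dz=(2\pi)^\alpha(\kappa_\alpha*\eta_1)(u)=(\varphi*\kappa_2)(u).$$
Since $\kappa_2=[\,\cdot\,]_+$, rescaling gives
$$\int_{\mathbb R^{d-1}}\eta\big(u-\tfrac12\|z\|^2\big)dz=\int_0^1[u-rv]_+\varphi(v)\,dv. \tag{10}$$

By (1), the $i$th term of $\tilde f(x)$ is $\eta(h-r\upsilon_i-\frac12\|x'-o_i-\sigma\|^2)$. The rounding error $\upsilon_i$ is uniform in $[0,1)$ and independent of $o_i$. If $h\le0$, every term vanishes.

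Now let $h>0$. Since $h\le2d$, this expression vanishes for $o_i\notin D$, so integrals over $D$ equal integrals over $\mathbb R^{d-1}$. By (10),
$$|\mathbb E\tilde f(x)-f(x)|\le\min\{h,2r\}.$$

*Case $d\ge3$.* The terms are independent. Bounding each variance by the second moment, and using (9) in polar coordinates,
$$\operatorname{Var}\tilde f(x)\lesssim\frac1J\sup_{0\le g\le h}\int_0^g(u+r)^{3-d}(g-u)^{(d-3)/2}du\le\frac{h^{(d-3)/2}}J\int_0^h(u+r)^{3-d}du .$$
The last integral equals $h$ for $d=3$. It equals $\ln(1+h/r)\le\sqrt{h/r}$ for $d=4$, and is at most $r^{4-d}$ for $d\ge5$. This proves the claim for $d\ge5$.

For $d\in\{3,4,5\}$, the variance is $O(hr^{(3-d)/2}/J)$, which is $O(rh)$ when $J\ge r^{-(d-1)/2}$. The squared bias is also $O(rh)$.

*Case $d=2$.* Here $\eta_1=(2\pi)^{-1/2}\varphi*\kappa_{3/2}$, so $\eta$ is nondecreasing and $\eta(h)\lesssim\sqrt h$. Thus $\tilde f(x)$ lies between Riemann sums, of mesh $O(1/J)$, for the integral (10) at $u=h-r$ and at $u=h$. Both integrands are unimodal, with total variation $O(\sqrt h)$. Therefore
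$$|f(x)-\tilde f(x)|\lesssim\min\{h,r\}+\sqrt h/J\lesssim\sqrt{rh}.\qquad∎$$

### A.5 Proof of Theorem 1

**Upper bounds.** Each element $x$ of $Q$ is sampled $\nu(x)$ times in expectation. Given the choices in Line 3, the samples are independent, so $\widehat G$ is unbiased and
$$\mathbb E(\widehat G-G)^2\le\sum_{x\in Q}\frac{\mathbb E(f(x)-\tilde f(x))^2}{\nu(x)}. \tag{11}$$
We choose $m$ and $r$ to make this $O(\varepsilon^2\Phi^2)$. By Chebyshev's inequality, the median of $O(\log(L/\varepsilon))$ independent copies, for each label and orientation, is then accurate on all of $\mathcal N$ with probability at least $2/3$. Lemma 1 and a rescaling of $\varepsilon$ give a sketch in $\widetilde O(m)$ bits.

For $d\le5$, take
$$r=(\varepsilon^2/L)^{2/(d+3)},\qquad m=rL/\varepsilon^2=r^{-(d+1)/2}=T\varepsilon^{-\beta_d}.$$
Then $J\ge r^{-(d-1)/2}$. By Lemma 4 and $\nu\ge m/n$, (11) is $O(rGn/m)=O(\varepsilon^2\Phi^2)$.

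For $d\ge5$, take
$$q=\min\{\varepsilon^{-2/(d-1)},(T/\varepsilon)^{2/(d+1)}\},\qquad r=\delta/q,\qquad m=Tq^{(d-3)/2}/\varepsilon .$$
This $m$ is the minimum in (b). Also $m\ge T$, $mr\ge1$ and $rL=T/q$. Up to a constant, the first term of Lemma 4 contributes at most
$$\frac nm\min\{rG,r^2n\}\le\frac{\Phi^2}m\min\{rL,r^2L^2\}=\varepsilon\Phi^2\min\{q^{-(d-1)/2},Tq^{-(d+1)/2}\}\le\varepsilon^2\Phi^2 .$$
By Lemma 3 and $J\ge mr$, the second contributes at most a constant times
$$\frac{r^{3-d}L\Phi}{m^2}\sum_{x\in Q}\frac{f(x)^{(d-3)/2}}{(1+f(x)/\delta)^{(d+3)/2}}\le\frac{r^{3-d}\delta^{(d-5)/2}L}{m^2}\,\Phi^2=\frac{T^2q^{d-3}}{m^2}\,\Phi^2=\varepsilon^2\Phi^2 .$$

**Lower bounds.** Let $\varepsilon_0$ be the constant $c$ of Lemma 2.

For $d\le5$ and $L\ge\varepsilon^{-8/(d-1)}$, take
$$q=(c/\varepsilon)^{2/(d-1)},\qquad\theta=(kL)^{-1/(d+3)},\qquad\omega=q\theta,$$
where $k=q^{d-1}=c^2/\varepsilon^2$. Then $\omega^{d-1}\theta^4=1/L$ and $\omega^{d+3}=q^4/L\le1$. Moreover $r=\theta^2\ge L^{-1/2}$, so $rL\ge1$. Lemma 2 gives
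$$M_d(L,\varepsilon)\gtrsim krL=(kL)^{(d+1)/(d+3)}\asymp T\varepsilon^{-\beta_d}.$$

For $d\ge5$, take
$$\omega=\theta=L^{-1/(d+3)},\qquad q=\min\{(c/\varepsilon)^{2/(d-1)},(cT/\varepsilon)^{2/(d+1)}\}.$$
Then $rL=T/q$, and the hypotheses of Lemma 2 hold. It gives $M_d(L,\varepsilon)\gtrsim\max\{Tq^{d-2},q^{d-1}\}$. If $q$ takes its first value, then $Tq^{d-2}\asymp T\varepsilon^{-\beta_d}$. Otherwise $q^{d-1}\asymp(T/\varepsilon)^{2(d-1)/(d+1)}$. This proves (b).

The minimum in (b) is its first term whenever $T\ge\varepsilon^{-2/(d-1)}$. The hypothesis of (a) implies this, which proves (a) for $d\ge5$. ∎

### A.6 Proof of Theorem 2

Fix $\ell\in\mathcal N$ and an orientation. The variables $f(X)/\nu(X)$ are independent and nonnegative, and their sum has mean $G\le\Phi$. By Lemma 3, each is $O(\delta L\Phi/m)=O(T\Phi/m)$. Bernstein's inequality shows that the sum is within $\varepsilon\Phi$ of $G$, except with probability $2e^{-\Omega(\varepsilon^2m/T)}$.

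Likewise, the weights are at most $n/m$ and their sum has mean $n$. So the total weight is $(1\pm\varepsilon)n$, except with probability $2e^{-\Omega(\varepsilon^2m)}$. A union bound, Lemma 1 and a rescaling of $\varepsilon$ give the coreset.

The lower bound is Lemma 2 with $q=1$ and $\omega=\theta=L^{-1/(d+3)}$. ∎

## B Comparison with Insertion-Only Streams

We justify the last column of the table using a harmonic-sum argument, as in [15]. Consider the losses $[\ell(x)]_++1/L$, for standard $\ell$, on a set with weights $u(x)\ge1$ and total weight $n$. The first part of Lemma 3 gives $[\ell(x)]_+\le G/u(K)+s$ for some cup $K\ni x$ of scale $s$. So the fraction of the total loss due to $x$ is at most
$$\max_{K\ni x}\frac{u(x)}{u(K)}+\frac{(sL+1)\,u(x)}{n}.$$

Cups with the same orientation and the same $o$ are nested, so each such family contributes at most $1+\ln n$ to the sum of the first terms. These bounds therefore sum to $O(s^{-(d-1)/2}(1+\ln n)+sL)$. At $s=L^{-2/(d+1)}$, this is $\widetilde O(L^{(d-1)/(d+1)})$.

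Keep each point independently with probability equal to its bound times $\widetilde O(\varepsilon^{-2})$, capped at one, and divide its weight by that probability. The weights remain at least one. As in A.6, all total losses are preserved to relative error $\varepsilon$. This guarantee is closed under unions, so merge-and-reduce [8] applies. It uses $\widetilde O(L^{(d-1)/(d+1)}\varepsilon^{-2})$ bits.
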